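\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{assum}{A\hspace{-2pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\PE}{\mathbb{E}}
\newcommand{\MK}{\mathrm{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Gfil}{\mathcal{G}}
\newcommand{\Zset}{\mathsf{Z}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\tmix}{t_{\operatorname{mix}}}
\newcommand{\sobm}{\hat\sigma^2_{\mathsf{OBM}}(f)}
\newcommand{\sinf}{\sigma^2_\infty(f)}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the moment bound for the overlapped batch mean variance estimator for Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the moment bound of Moulines, Naumov and Samsonov (2025) for the overlapped batch mean (OBM) estimator of the asymptotic variance of a uniformly geometrically ergodic Markov chain. We center each squared batch sum at its conditional mean given the past, and use one elementary moment inequality twice: within a batch and across batches. The argument also sharpens the bound. With $n$ observations, batch size $b_n$ and mixing time $\tmix$, the error in $L^p$ is at most $75\,p^{3/2}\tmix\sqrt{b_n/n}+36\,\tmix^2/b_n$.
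\end{abstract}

\section{Introduction}
\label{sec:intro}
Let $(Z_k)_{k\ge0}$ be a Markov chain on a measurable space $(\Zset,\mathcal Z)$, with kernel $\MK$, invariant distribution $\pi$ and an arbitrary initial distribution $\xi$. Throughout, $f:\Zset\to\mathbb R$ is measurable, with $\pi(f)=0$ and $\norm{f}_\infty\le1$. The OBM estimator $\sobm$, recalled in Section~\ref{sec:obm}, uses the batch sums
\[
S_{t,m}=\sum_{\ell=1}^{m}f(Z_{t+\ell})
\]
of length $m=b_n$ to estimate the asymptotic variance
\[
\sinf=\pi(f^2)+2\sum_{k=1}^\infty\pi(f\,\MK^kf)\,.
\]
For uniformly geometrically ergodic chains, $p\ge2$ and $n\ge2b_n+1$, \citet[Theorem~1]{mns} proved that
\begin{equation}
\label{eq:mns}
\PE_\xi^{1/p}\bigl[|\sobm-\sinf|^p\bigr]\lesssim
\frac{p\,\tmix^3}{\sqrt n}+\frac{p^2\tmix^2\sqrt{b_n}}{\sqrt n}+\frac{p^2\tmix^2}{\sqrt{b_n}}\,,
\end{equation}
where $\lesssim$ hides an absolute constant. They expand the estimator as a weighted quadratic form in the variables $f(Z_\ell)$ and apply the martingale decomposition of \citet{atchade}. Most of the work then goes into the remainder, which is controlled through the first and second differences of the weights.

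In this note we prove a stronger form of \eqref{eq:mns} without computing any weights. The variable $S_{t,b_n}^2$, centered at its conditional mean at time $t$, has conditional mean zero given all the batches that have ended by that time. It is therefore enough to know the moments and the conditional second moment of a single batch sum.

\paragraph{Problem setting.}
We write $\PE=\PE_\xi$, $\norm{X}_p=\PE^{1/p}[|X|^p]$, $\F_t=\sigma(Z_0,\dots,Z_t)$ and $\mathsf d_{\operatorname{tv}}(\mu,\nu)=\sup_{E\in\mathcal Z}|\mu(E)-\nu(E)|$. Uniform geometric ergodicity is understood as follows.

\begin{assum}
\label{assum:uge}
There is an integer $\tmix\ge1$ such that, for all $k\ge0$ and $z,z'\in\Zset$,
\[
\mathsf d_{\operatorname{tv}}\bigl(\MK^k(z,\cdot),\MK^k(z',\cdot)\bigr)\le(1/4)^{\lfloor k/\tmix\rfloor}\,.
\]
\end{assum}

The assumption of \citet{mns} has the exponent $\lceil k/\tmix\rceil$, so it implies A\ref{assum:uge}. We need only one consequence of A\ref{assum:uge}. For bounded measurable $h$ we have $\MK^kh(z)-\pi(h)=\int\{\MK^kh(z)-\MK^kh(z')\}\,\pi(\rmd z')$. Hence, with $K=3\tmix$,
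\begin{equation}
\label{eq:mixing}
\sum_{k=0}^\infty\norm{\MK^kh-\pi(h)}_\infty
\le2\norm{h}_\infty\sum_{k=0}^\infty(1/4)^{\lfloor k/\tmix\rfloor}
\le K\norm{h}_\infty\,.
\end{equation}
This yields the two required facts about a single batch.

\begin{proposition}
\label{prop:batch}
Assume A\ref{assum:uge}. For all integers $t\ge0$, $m\ge1$ and all $p\ge2$,
\begin{align}
\norm{S_{t,m}}_p^2&\le2pKm\,,\label{eq:size}\\
\bigl|\PE[S_{t,m}^2\mid\F_t]-m\,\sinf\bigr|&\le4K^2\quad\text{almost surely.}\label{eq:mean}
\end{align}
\end{proposition}
\begin{proof}
See Section~\ref{sec:postponed}.
\end{proof}

\section{Application to the concentration of the OBM estimator}
\label{sec:obm}
The OBM estimator of \citet{meketon}, with integer batch size $b_n\ge1$, is
\[
\sobm=\frac{b_n}{n-b_n+1}\sum_{t=0}^{n-b_n}\Bigl(\frac{S_{t,b_n}}{b_n}-\frac{S_{0,n}}{n}\Bigr)^2\,.
\]
Its consistency and asymptotic mean squared error for Markov chains are studied by \citet{flegal}.

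Both ingredients of our argument have been used before. Conditional centering of squared batch means appears in \citet[equation~(2.2)]{chakraborty}, who prove a central limit theorem for non-overlapping batches of a stationary reversible chain. The moment inequality, Lemma~\ref{lem:moment}, is classical; Section~\ref{sec:inequalities} gives its sources and a full proof. \citet{zheng} apply an inequality of the same kind to the Bartlett and Welch spectral estimators, which are close relatives of OBM, for $L$-mixing data (see \citeauthor{mixingdata} for the case of an unknown mean). That approach transfers mixing bounds from the data to the squared batches, a step which conditional centering makes unnecessary here.

\begin{theorem}
\label{thm:main}
Assume A\ref{assum:uge}, and let $\pi(f)=0$ and $\norm{f}_\infty\le1$. For every initial distribution $\xi$, every $p\ge2$ and $n\ge2b_n$,
\begin{equation}
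\label{eq:main}
\PE_\xi^{1/p}\bigl[|\sobm-\sinf|^p\bigr]\le
\frac{75\,p^{3/2}\tmix\sqrt{b_n}}{\sqrt n}+\frac{36\,\tmix^2}{b_n}\,.
\end{equation}
In particular, \eqref{eq:mns} holds, even without its first term.
\end{theorem}

\begin{proof}
Put $b=b_n$, $N=n-b+1\ge n/2$, $S_t=S_{t,b}$ and $\bar S=(b/n)S_{0,n}$, so that $\sobm=(Nb)^{-1}\sum_{t=0}^{N-1}(S_t-\bar S)^2$. With $X_t=S_t^2-\PE[S_t^2\mid\F_t]$, we have
\begin{multline*}
\sobm-\sinf=\underbrace{\frac1{Nb}\sum_{t=0}^{N-1}X_t}_{D_1}
+\underbrace{\frac1{Nb}\sum_{t=0}^{N-1}\bar S(\bar S-2S_t)}_{D_2}\\
+\underbrace{\frac1{Nb}\sum_{t=0}^{N-1}\bigl\{\PE[S_t^2\mid\F_t]-b\,\sinf\bigr\}}_{D_3}\,.
\end{multline*}
Set $v=4pKb$. Inequality \eqref{eq:size} at order $2p$ gives
\[
\norm{S_t}_{2p}^2\le v\,,\qquad\norm{\bar S}_{2p}^2\le vb/n\le v\,.
\]

The variable $X_t$ is $\F_{t+b}$-measurable, and $\norm{X_t}_p\le2\norm{S_t^2}_p\le2v$. For $s\ge t+b$ we have $\PE[X_s\mid\F_{t+b}]=0$, because $\PE[X_s\mid\F_s]=0$. Thus the sum $\sum_{s\ge t}\norm{\PE[X_s\mid\F_{t+b}]}_p$ has at most $b$ nonzero terms, each at most $2v$. Lemma~\ref{lem:moment}, applied to $X_0,\dots,X_{N-1}$ and the filtration $(\F_{t+b})_{t\ge0}$ with $A=2v$ and $B=2vb$, gives
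\[
\norm{D_1}_p\le\frac{2v\sqrt{2pNb}}{Nb}=8pK\sqrt{2pb/N}\le16\,p^{3/2}K\sqrt{b/n}\,.
\]
By the Minkowski and Cauchy--Schwarz inequalities, and since $p\ge2$,
\[
\norm{D_2}_p\le\frac1b\sqrt{vb/n}\cdot3\sqrt v=12\,pK\sqrt{b/n}\le9\,p^{3/2}K\sqrt{b/n}\,.
\]
Finally, $|D_3|\le4K^2/b$ by \eqref{eq:mean}. Adding the three bounds and substituting $K=3\tmix$ proves \eqref{eq:main}. It implies \eqref{eq:mns} because $p^{3/2}\tmix\le p^2\tmix^2$ and $1/b\le p^2/\sqrt b$.
\end{proof}

For fixed $p$ and $\tmix$, the best rate that \eqref{eq:mns} provides is $n^{-1/4}$. The bound \eqref{eq:main} gives $n^{-1/3}$ at $b_n\asymp n^{1/3}$, and its square has the same order, $b_n/n+b_n^{-2}$, as the asymptotic mean squared error in \citet[Section~3.2]{flegal}. We do not claim that the power of $p$ is optimal.

\section{Postponed proofs}
\label{sec:postponed}

\subsection{Proof of the moment bound \eqref{eq:size}}
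For $j\ge i$ we have $\PE[f(Z_{t+j})\mid\F_{t+i}]=\MK^{j-i}f(Z_{t+i})$. By \eqref{eq:mixing}, Lemma~\ref{lem:moment} applies to $X_i=f(Z_{t+i})$ and $\Gfil_i=\F_{t+i}$, $1\le i\le m$, with $A=1$ and $B=K$. Its conclusion is \eqref{eq:size}.\qed

\subsection{Proof of the conditional mean bound \eqref{eq:mean}}
Let $g=\sum_{k\ge1}\MK^kf$ and $h=f(f+2g)$. By \eqref{eq:mixing}, the series converges uniformly, $\norm{g}_\infty\le K$ and $\norm{h}_\infty\le\norm{f+2g}_\infty\le2K$. Also $\pi(g)=0$ and $\pi(h)=\sinf$. Expanding the square and using the Markov property, we get
\begin{align*}
\PE[S_{t,m}^2\mid\F_t]
&=\sum_{\ell=1}^m\MK^\ell\Bigl(f^2+2f\sum_{k=1}^{m-\ell}\MK^kf\Bigr)(Z_t)\\
&=\sum_{\ell=1}^m\MK^\ell\bigl(h-2f\,\MK^{m-\ell}g\bigr)(Z_t)\,.
\end{align*}
By \eqref{eq:mixing} applied to $h$ and to $g$, this differs from $m\,\pi(h)$ by at most
\[
\sum_{\ell=1}^m\norm{\MK^\ell h-\pi(h)}_\infty+2\sum_{\ell=1}^m\norm{\MK^{m-\ell}g}_\infty
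\le K\norm{h}_\infty+2K\norm{g}_\infty\le4K^2\,,
\]
which proves \eqref{eq:mean}.\qed

\section{Probability inequalities}
\label{sec:inequalities}
The lemma below is a simplified form of \citet[Proposition~4]{dedecker}, which extends \citet[Theorem~2.5]{rio}. A continuous-time inequality of the same shape is due to \citet{gerencser}. We include a proof to keep the note self-contained. Like those of Rio and of Dedecker and Doukhan, it rests on Taylor's formula, which we apply along the interpolated partial sums.

\begin{lemma}
\label{lem:moment}
Let $p\ge2$, and let $X_1,\dots,X_N$ be real random variables adapted to a filtration $(\Gfil_i)$. Suppose that, for some finite $A,B$ and every $i$,
\[
\norm{X_i}_p\le A\,,\qquad\sum_{j=i}^N\norm{\PE[X_j\mid\Gfil_i]}_p\le B\,.
\]
Then $\norm{X_1+\dots+X_N}_p^2\le2pNAB$.
\end{lemma}

\begin{proof}
For $u\in[0,N]$ let $T_u=\int_0^uX_{\lceil s\rceil}\,\rmd s$, so that $T_N=X_1+\dots+X_N$. Taylor's formula reads $|y|^p=p(p-1)\int_0^y|x|^{p-2}(y-x)\,\rmd x$, with the convention $0^0=1$. Taking $y=T_u$ and substituting the piecewise linear path $x=T_s$, we obtain
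\[
|T_u|^p=p(p-1)\int_0^u|T_s|^{p-2}X_{\lceil s\rceil}\,(T_u-T_s)\,\rmd s\,.
\]
Fix $s\in(0,u)$ and put $i=\lceil s\rceil$. The factor $|T_s|^{p-2}X_i$ is $\Gfil_i$-measurable. The increment $T_u-T_s$ is a linear combination of $X_i,\dots,X_N$ with deterministic coefficients in $[0,1]$, so $\norm{\PE[T_u-T_s\mid\Gfil_i]}_p\le B$. Taking expectations under the integral, conditioning on $\Gfil_i$, and using H\"older's inequality with exponents $p/(p-2)$, $p$, $p$, we find
\[
\norm{T_u}_p^p\le p(p-1)AB\int_0^u\norm{T_s}_p^{p-2}\,\rmd s\,.
\]
Let $C=\sup_{0<s\le N}\norm{T_s}_p/\sqrt s$, which is finite because $\norm{T_s}_p\le As$. The right-hand side above is at most $2(p-1)AB\,C^{p-2}u^{p/2}$. Dividing by $u^{p/2}$ and taking the supremum over $u\in(0,N]$ gives $C^p\le2(p-1)AB\,C^{p-2}$. Hence $\norm{T_N}_p^2\le NC^2\le2pNAB$.
\end{proof}

\end{document}
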